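# Quantized Q-Learning for MDPs with General Spaces: A Short Proof of Convergence and Near Optimality via Contractions on Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kara, Saldi and Yüksel showed that Q-learning on a quantized standard Borel Markov decision process (MDP) converges almost surely, and that the learned policies are near optimal when the transition kernel is weakly continuous. Their proof rests on a convergence theorem for partially observed MDPs and on the theory of finite model approximations. We give a short proof that needs neither. The whole trajectory of the algorithm is the fixed point of a contraction acting on sequences. This contraction preserves the set of sequences with the desired limit, so Banach's theorem gives convergence. The same argument, with sequences indexed by the quantizer instead of time, gives asymptotic optimality on non-compact spaces. We also recover the two explicit performance bounds with their original constants.

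## 1 Introduction

Consider a controlled Markov chain whose states $X_t$ lie in a Borel subset $\mathbb X$ of a Polish space with metric $d$, and whose actions $U_t$ lie in a compact metric space $\mathbb U$. Given the past, $X_{t+1}$ has law $\mathcal T(\cdot|X_t,U_t)$. Write $\Gamma$ for the set of policies that choose each action as a measurable function of the observed history. For a bounded continuous cost $c$ and a discount factor $\beta\in(0,1)$, put
$$
J_\beta(x,\gamma)=E_x^\gamma\Big[\sum_{t\ge0}\beta^t c(X_t,U_t)\Big],\qquad J^*_\beta(x)=\inf_{\gamma\in\Gamma}J_\beta(x,\gamma).
$$

Quantized Q-learning divides $\mathbb X$ into finitely many bins, keeps finitely many actions, and runs the usual Q-iteration as though the bin were the state. The observed bins need not form a controlled Markov chain. Even so, Kara, Saldi and Yüksel (2023, Theorem 9 and Corollaries 10–12), henceforth KSY, showed that the iteration converges to the Q-function of an explicit finite model whose greedy policies are near optimal. This paper gives a simpler proof of that result.

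### 1.1 Literature Review

#### 1.1.1 Approximation by finite models

For weakly continuous kernels, KSY quote near optimality from Saldi, Linder and Yüksel (2018). The underlying proof, by Saldi, Yüksel and Linder (2017), first treats compact state spaces through auxiliary Bellman operators. It then approximates a non-compact MDP by compact ones, and quantizes the actions in a separate step. It also covers unbounded costs, which are outside the theorem considered here.

Another route uses continuous convergence of models (Langen, 1981; Kara and Yüksel, 2020, 2021). We borrow this mode of convergence. Our Lemma 3(a) is a case of a convergence theorem of Langen (1981) and Serfozo (1982), and we include its proof.

The explicit bounds need only classical estimates: the aggregation bound of Gordon (1995) and Tsitsiklis and Van Roy (1996), the greedy-policy bound of Singh and Yee (1994), and Lipschitz continuity of value functions (Hinderer, 2005). We claim no new idea for these bounds.

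#### 1.1.2 Q-learning with non-Markovian observations

Convergence under state aggregation goes back to Singh, Jaakkola and Jordan (1995). KSY obtain it from a theorem of Kara and Yüksel (2023) on partially observed MDPs. Related results are due to Chandak et al. (2024), by the ODE method, and to Sinha, Geist and Mahajan (2024).

The closest argument, and the simplest one known to us, is that of Kara and Yüksel (2024, Theorem 2.1). It splits the error into three auxiliary recursions and disposes of one by ergodicity. For the sum of the other two, it finds a small absorbing region and shows that this region is reached through successively smaller bounds.

We keep two ideas from that proof. The first is that harmonic learning rates produce averages. The second is that the noise should be evaluated at the limiting value function, as in Szepesvári and Littman (1999). One application of Banach's theorem replaces the rest.

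**Contributions.**

- Theorem 5 proves convergence of the algorithm without auxiliary recursions, an absorbing region, or a separate boundedness argument.
- Theorem 4 proves asymptotic optimality under weak continuity by the same device. States and actions are quantized together, and there is no reduction to compact state spaces.
- Theorems 1 and 2 give the explicit bounds, and Corollary 6 assembles the result of KSY.

KSY state two hypotheses informally: unique ergodicity, and exhaustion of the state space by the quantized region. We make both precise. Section 4 shows that the conclusions fail under their weakest literal readings.

### 1.2 The Approach

To prove that a sequence converges to a given limit, we write the entire sequence as the only solution of an equation $f=\Phi f$. The sequences with that limit form a complete metric space in the supremum distance. If $\Phi$ is a contraction that maps this space into itself, then the solution lies in the space. It therefore suffices to check that *one application of $\Phi$ preserves the limit*.

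Locating a fixed point in a closed invariant set is an old device. It is used in dynamic programming to establish properties of value functions (Stokey and Lucas, 1989, Section 3.2), and in stability theory to show that solutions tend to zero (Burton, 2006). Our contribution is to apply it to the learning trajectory and to the sequence of finite models.

Section 2 treats the finite models, Section 3 the algorithm, and Section 4 the two examples. The proofs are in the appendices.

## 2 Near Optimality of Quantized Models

### 2.1 Notation, Convergence Notions and Standard Facts

Throughout, $\|\cdot\|$ is the supremum norm. For bounded Borel functions $v$ on $\mathbb X$ and $f$ on $\mathbb X\times\mathbb U$, write
$$
\mathcal Tv(x,u)=\int v(x')\,\mathcal T(dx'|x,u),\qquad Mf(x)=\min_u f(x,u),\qquad Hf=c+\beta\,\mathcal TMf .
$$
We apply $M$ only when $f$ is continuous or the minimum reduces to a fixed finite set of actions, so $Mf$ is Borel. Clearly $\|Hf-Hg\|\le\beta\|f-g\|$.

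Taking expectations in $v(X_0)=\sum_t\beta^t\big(v(X_t)-\beta v(X_{t+1})\big)$ gives, for every policy,
$$
J_\beta(x,\gamma)-v(x)=E_x^\gamma\sum_{t\ge0}\beta^t\big[(c+\beta\mathcal Tv)(X_t,U_t)-v(X_t)\big]. \tag{1}
$$

The distances $\|\mu-\nu\|_{TV}$ and $W_1(\mu,\nu)$ are the suprema of $|\int g\,d\mu-\int g\,d\nu|$ over Borel $g$ with $\|g\|\le1$ and over bounded $1$-Lipschitz $g$, respectively. The kernel is *weakly continuous* if $\mathcal Tv$ is continuous for every bounded continuous $v$.

Besides Banach's fixed point theorem, the proofs use three textbook facts.

- **Optimality equation** (Hernández-Lerma, 1989, Theorem 2.8). If $\mathcal T$ is weakly continuous, then $J^*_\beta$ and $Q^*:=c+\beta\mathcal TJ^*_\beta$ are bounded and continuous, and $MQ^*=J_\beta^*$. Hence $HQ^*=Q^*$.
- **Skorokhod representation** (Billingsley, 1999, Theorem 6.7). If $\mu_n\to\mu$ weakly on a separable metric space, there are random variables $\xi_n\sim\mu_n$ and $\xi\sim\mu$ with $\xi_n\to\xi$ almost surely.
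- **Martingale strong law** (Hall and Heyde, 1980, Theorem 2.18). The averages of a uniformly bounded martingale difference sequence tend to zero almost surely.

On a metric space, write $f_n\rightsquigarrow f$ if the $f_n$ are uniformly bounded Borel functions, $f$ is continuous, and $f_n\to f$ uniformly on compact sets. The last condition is equivalent to
$$
f_n(s_n)\to f(s)\quad\text{whenever } s_n\to s. \tag{2}
$$
For one direction, note that $\{s_n\}\cup\{s\}$ is compact. For the other, suppose uniform convergence fails on a compact set. Choose offending points along a subsequence that converges to some $s$, and put $s_n=s$ at the remaining indices. This violates (2).

For fixed $f$, the sequences with $f_n\rightsquigarrow f$ form a closed subset of the Banach space of bounded sequences of Borel functions. They are thus complete in the distance $\sup_n\|f_n-g_n\|$. All contractions on sequences below refer to this distance.

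### 2.2 The Finite Model

A *quantizer* consists of a Borel partition $B_1,\dots,B_m$ of $\mathbb X$ into nonempty bins and a finite set $\Lambda\subset\mathbb U$. A *table* is a real array indexed by the pairs $(i,u)$ with $i\le m$ and $u\in\Lambda$. We regard a table as a function on $\mathbb X\times\mathbb U$ by replacing each state by its bin and each action by a nearest point of $\Lambda$, with ties broken in a fixed order.

For each pair $(i,u)$ fix a probability measure $\nu_{i,u}$ on $B_i$, called its *weight*. For bounded Borel $f$, let $Af$ be the table
$$
Af(i,u)=\int_{B_i}f(x,u)\,\nu_{i,u}(dx).
$$
The operator $A$ is linear and $\|Af\|\le\|f\|$. Hence there is a unique table $\hat Q$ with
$$
\hat Q=AH\hat Q, \tag{3}
$$
and $\|\hat Q\|\le\|c\|/(1-\beta)$. In coordinates, (3) reads
$$
\hat Q(i,u)=\int_{B_i}c(x,u)\,\nu_{i,u}(dx)+\beta\sum_j\Big(\int_{B_i}\mathcal T(B_j|x,u)\,\nu_{i,u}(dx)\Big)\min_{u'\in\Lambda}\hat Q(j,u').
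$$
This is the optimality equation of the finite model of KSY, who take $\nu_{i,u}=\pi(\cdot\,|B_i)$ for a probability measure $\pi$.

Put $\hat J=M\hat Q$. A Borel map $\hat\gamma:\mathbb X\to\Lambda$ is *greedy* if $\hat Q(x,\hat\gamma(x))=\hat J(x)$ for all $x$. We identify it with the corresponding stationary policy. The results of this section hold for all weights and all greedy policies.

### 2.3 Error Analysis for the Finite Model

#### 2.3.1 Kernels Lipschitz in total variation

As in KSY, the two explicit bounds concern a finite action set.

**Assumption 1.** $\mathbb U=\Lambda$, and $|c(x,u)-c(x',u)|\le\alpha_c\,d(x,x')$ for all $x,x',u$.

For $x\in B_i$, let $L(x,u)=\int d(x,x')\,\nu_{i,u}(dx')$.

**Theorem 1.** *Suppose Assumption 1 holds and $\|\mathcal T(\cdot|x,u)-\mathcal T(\cdot|x',u)\|_{TV}\le\alpha_T\,d(x,x')$ for all $x,x',u$. Define*
$$
R(x)=\Big(\alpha_c+\frac{\beta\alpha_T\|c\|}{1-\beta}\Big)\sup_{\gamma\in\Gamma}E_x^\gamma\sum_{t\ge0}\beta^tL(X_t,U_t).
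$$
*Then $|\hat J(x)-J^*_\beta(x)|\le R(x)$ and $0\le J_\beta(x,\hat\gamma)-J^*_\beta(x)\le2R(x)$ for every $x$.*

*Proof.* See Appendix A.

With the weights of KSY, $L$ does not depend on $u$, and moving the supremum inside the sum gives their bounds. A value bound with the supremum outside appears in Biçer, Kara and Yüksel (2025, Theorem 2.2).

#### 2.3.2 Kernels Lipschitz in the Wasserstein distance

Let $\bar L$ be the largest diameter of a bin.

**Theorem 2.** *Suppose Assumption 1 holds and $W_1(\mathcal T(\cdot|x,u),\mathcal T(\cdot|x',u))\le\alpha_T\,d(x,x')$ for all $x,x',u$, where $\beta\alpha_T<1$. Then*
$$
\|\hat J-J^*_\beta\|\le\frac{\alpha_c\bar L}{(1-\beta)(1-\beta\alpha_T)},\qquad
\|J_\beta(\cdot,\hat\gamma)-J^*_\beta\|\le\frac{2\alpha_c\bar L}{(1-\beta)^2(1-\beta\alpha_T)} .
$$

*Proof.* See Appendix B.

The condition $\beta\alpha_T<1$ is implicit in KSY, whose bounds are otherwise negative or undefined.

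#### 2.3.3 Weakly continuous kernels

Now take a sequence of quantizers and weights, and mark the associated objects with an index $n$. Let $B_n(x)$ be the bin of the $n$th quantizer that contains $x$.

**Assumption 2.**

1. $\mathcal T$ is weakly continuous.
2. $\sup_{x\in K}\operatorname{diam}B_n(x)\to0$ for each compact $K\subset\mathbb X$, and $\max_{u\in\mathbb U}\operatorname{dist}(u,\Lambda_n)\to0$.

KSY cut a compact set $K_n$ into bins of vanishing diameter and treat its complement as one overflow bin. The condition on the bins then holds whenever the $K_n$ exhaust $\mathbb X$, in the sense that each compact set lies in $K_n$ for all large $n$. Example 2 shows that $\bigcup_nK_n=\mathbb X$ alone is not enough.

**Lemma 3.** *Under Assumption 2:*

*(a) if $v_n\rightsquigarrow v$ on $\mathbb X$, then $\mathcal Tv_n\rightsquigarrow\mathcal Tv$;*

*(b) if $f_n\rightsquigarrow f$ on $\mathbb X\times\mathbb U$, then $A_nf_n\rightsquigarrow f$.*

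**Theorem 4.** *Under Assumption 2, both $\hat J_n$ and $J_\beta(\cdot,\hat\gamma_n)$ converge to $J^*_\beta$ uniformly on compact sets.*

*Proof.* The lemma and the theorem are proved in Appendix C.

## 3 Quantized Q-Learning and its Convergence to Near Optimality

### 3.1 The Algorithm and its Limit

Fix a quantizer. The data $(X_t,U_t)$ are generated by a stationary randomized exploration policy $\gamma^*(u|x)$ with actions in $\Lambda$. For a pair $z=(i,u)$, let
$$
I_t(z)=\{k<t:\ X_k\in B_i,\ U_k=u\},\qquad N_t(z)=|I_t(z)|.
$$
The algorithm starts from an arbitrary table $Q_0$. At time $t$ it changes only the entry $z$ being visited:
$$
Q_{t+1}(z)=(1-\alpha_t)\,Q_t(z)+\alpha_t\big(c(X_t,U_t)+\beta MQ_t(X_{t+1})\big),\qquad \alpha_t=\frac1{1+N_{t+1}(z)}. \tag{4}
$$
These are the iteration and the learning rates of KSY.

**Assumption 3.** There is a probability measure $\pi$ on $\mathbb X$ such that:

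1. for each bounded Borel $g$, almost surely $\frac1t\sum_{k<t}g(X_k)\to\int g\,d\pi$;
2. $p_{i,u}:=\int_{B_i}\gamma^*(u|x)\,\pi(dx)>0$ for every pair $(i,u)$.

**Theorem 5.** *Under Assumption 3, $Q_t\to\hat Q$ almost surely, where $\hat Q$ solves (3) with the weights*
$$
\nu_{i,u}(dx)=\frac{1_{B_i}(x)\,\gamma^*(u|x)\,\pi(dx)}{p_{i,u}} .
$$

*Proof.* See Appendix D.

Item 1 is the ergodicity hypothesis of KSY, expressed through time averages as in Kara and Yüksel (2024, Assumption 3.1). It holds from every initial law if the state process is positive Harris recurrent (Meyn and Tweedie, 2009, Theorem 17.0.1). If one knows only that $\pi$ is the unique invariant probability measure, then the stationary chain is ergodic, and Birkhoff's theorem gives item 1 for $X_0\sim\pi$. Conditioning on $X_0$, the conclusion of Theorem 5 then holds from $\pi$-almost every initial state. By Example 1, the exceptional states cannot be removed.

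In KSY, exploration depends on the state at most through its bin, each pair is visited infinitely often, and $\pi(B_i)>0$. Then $\gamma^*(u|\cdot)$ is a positive constant on each bin. So item 2 holds and $\nu_{i,u}=\pi(\cdot\,|B_i)$, which gives exactly their limit.

### 3.2 Performance of the Learned Policies

Since Section 2 allows arbitrary weights, it applies to those of Theorem 5.

**Corollary 6.** *Under Assumption 3, the iteration (4) converges almost surely to $\hat Q$. Every greedy policy of this limit satisfies the bounds of Theorems 1 and 2 under their respective hypotheses. If a sequence of quantizers satisfies Assumption 2, and each is explored in accordance with Assumption 3, then the greedy policies $\hat\gamma_n$ of the limits satisfy*
$$
\sup_{x\in K}\big|J_\beta(x,\hat\gamma_n)-J^*_\beta(x)\big|\to0\qquad\text{for every compact }K\subset\mathbb X .
$$

The rates in the number of bins (KSY, Corollaries 13 and 14) follow by substitution. For compact $\mathbb X\subset\mathbb R^k$, their quantizers have $L\le\bar L\le2\alpha m^{-1/k}$ for a constant $\alpha$ depending on $\mathbb X$.

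## 4 Two Examples

These examples explain the wording of Assumptions 2 and 3. They are not used in the proofs.

**Example 1 (a unique invariant measure does not control every initial state).** Take $\mathbb X=\mathbb R/\mathbb Z$, a single action, $c(x)=1+\sin2\pi x$, and $X_{t+1}=X_t+\theta$ with $\theta$ irrational. Lebesgue measure is the only invariant probability measure. Let $X_0=0$ and $Q_0=0$.

For the bins $[0,\frac12)$ and $[\frac12,1)$, Weyl's equidistribution theorem gives the limits (5) of Appendix D, so $Q_t\to\hat Q=(a,b)$. The two bins have different mean costs, so (3) forces $a\ne b$.

Now move every point of the orbit of $0$ to the other bin. The bins change by a countable set, so the finite model and $\hat Q$ are unchanged, and both bins are still visited infinitely often. But the two entries of each iterate are exchanged, and $Q_t\to(b,a)\neq\hat Q$.

**Example 2 (an increasing union is not enough).** Take $\mathbb X=[0,1]$, $\mathbb U=\{0,1\}$ and $c(x,u)=|x-u|$, and let $\mathcal T(\cdot|x,u)$ be uniform. Use the overflow bin $O_n=(0,\frac1n)\cup(1-\frac1n,1)$ for $n\ge4$. Its complements are compact, increase to $\mathbb X$, and can be cut into bins of positive measure and diameter at most $2/n$. Yet any policy that is constant on $O_n$ loses at least $1-2/n$ in the first step from some point of $O_n$. Uniform convergence therefore fails on the compact set $\mathbb X$.

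## Appendix A. Proof of Theorem 1

Let $\kappa=\alpha_c+\beta\alpha_T\|c\|/(1-\beta)$. Since $\|\hat J\|\le\|c\|/(1-\beta)$, the function $H\hat Q=c+\beta\mathcal T\hat J$ is $\kappa$-Lipschitz in $x$. By (3), $\hat Q$ is its average over bins, so $|H\hat Q-\hat Q|\le\kappa L$.

Apply (1) with $v=\hat J$. The bracket equals $(H\hat Q-\hat Q)+(\hat Q-\hat J)$, and the second term is nonnegative and vanishes under $\hat\gamma$. Hence
$$
\hat J-R\ \le\ J^*_\beta\ \le\ J_\beta(\cdot,\hat\gamma)\ \le\ \hat J+R ,
$$
which contains both claims. ∎

## Appendix B. Proof of Theorem 2

The hypothesis makes $\mathcal T$ weakly continuous, so $Q^*$ is the fixed point of $H$. Let $\lambda=\alpha_c/(1-\beta\alpha_T)$, so that $\alpha_c+\beta\alpha_T\lambda=\lambda$. Then $H$ preserves the closed set of bounded functions that are $\lambda$-Lipschitz in $x$, and $Q^*$ must lie in this set. Therefore
$$
\|\hat Q-Q^*\|\le\|AH\hat Q-AHQ^*\|+\|AQ^*-Q^*\|\le\beta\|\hat Q-Q^*\|+\lambda\bar L .
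$$
So $\|\hat J-J^*_\beta\|\le\|\hat Q-Q^*\|\le\delta:=\lambda\bar L/(1-\beta)$, which is the first bound.

Moreover, $Q^*(x,\hat\gamma(x))\le\hat J(x)+\delta\le J^*_\beta(x)+2\delta$. Now (1) with $v=J^*_\beta$ gives $0\le J_\beta(\cdot,\hat\gamma)-J^*_\beta\le2\delta/(1-\beta)$. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** We check (2). Let $(x_n,u_n)\to(x,u)$.

(a) By weak continuity and Skorokhod representation, there are $\xi_n\sim\mathcal T(\cdot|x_n,u_n)$ converging almost surely to $\xi\sim\mathcal T(\cdot|x,u)$. Then $v_n(\xi_n)\to v(\xi)$ almost surely. Bounded convergence gives $\mathcal Tv_n(x_n,u_n)\to\mathcal Tv(x,u)$.

(b) Let $u_n'\in\Lambda_n$ be the action that replaces $u_n$. Since $A_nf_n(x_n,u_n)$ is an average of $f_n(\cdot,u_n')$ over $B_n(x_n)$, some $x_n'\in B_n(x_n)$ satisfies
$$
|A_nf_n(x_n,u_n)-f(x,u)|\le|f_n(x_n',u_n')-f(x,u)| .
$$
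Assumption 2, with $K=\{x_n\}\cup\{x\}$, gives $(x_n',u_n')\to(x,u)$. So the right side tends to zero. ∎

**Proof of Theorem 4.**

*Values.* Let $\mathcal S$ be the complete space of sequences $(f_n)$ such that $f_n$ is a table for the $n$th quantizer and $f_n\rightsquigarrow Q^*$. It contains $(A_nQ^*)$ by Lemma 3(b). For $(f_n)\in\mathcal S$, compactness of $\mathbb U$ and the two parts of Lemma 3 give, in turn,
$$
Mf_n\rightsquigarrow J^*_\beta,\qquad Hf_n\rightsquigarrow Q^*,\qquad A_nHf_n\rightsquigarrow Q^* .
$$
So the $\beta$-contraction $(f_n)\mapsto(A_nHf_n)$ maps $\mathcal S$ into itself and has a fixed point there. By uniqueness in (3), this fixed point is $(\hat Q_n)$. Thus $\hat Q_n\rightsquigarrow Q^*$ and $\hat J_n\rightsquigarrow J^*_\beta$.

*Policies.* Let $\mathcal S'$ be the nonempty complete space of sequences $v_n\rightsquigarrow J^*_\beta$. Consider the $\beta$-contraction
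$$
(\Psi v)_n(x)=(c+\beta\mathcal Tv_n)(x,\hat\gamma_n(x)).
$$
Since $\hat\gamma_n$ is greedy,
$$
|(\Psi v)_n(x)-\hat J_n(x)|\le\sup_u\big|c+\beta\mathcal Tv_n-\hat Q_n\big|(x,u).
$$
For $v\in\mathcal S'$, the right side tends to zero uniformly on compact sets, because $c+\beta\mathcal Tv_n\rightsquigarrow Q^*$ and $\hat Q_n\rightsquigarrow Q^*$. So $\Psi$ maps $\mathcal S'$ into itself and has a fixed point $(v_n)$ there. For this $v_n$, the bracket in (1) vanishes under $\hat\gamma_n$. Hence $J_\beta(\cdot,\hat\gamma_n)=v_n\rightsquigarrow J^*_\beta$. ∎

## Appendix D. Proof of Theorem 5

*Time averages.* For bounded Borel $g$, let $\bar g(x)=\sum_u\gamma^*(u|x)\int g(x,u,x')\,\mathcal T(dx'|x,u)$. The terms $g(X_k,U_k,X_{k+1})-\bar g(X_k)$ are bounded martingale differences. By the martingale strong law and Assumption 3, the time averages of $g(X_k,U_k,X_{k+1})$ tend to $\int\bar g\,d\pi$ almost surely.

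Take for $g$ the indicator of a visit to the pair $z$, and then that indicator times $c(x,u)+\beta\hat J(x')$. Almost surely, for each of the finitely many pairs $z$,
$$
\frac{N_t(z)}t\to p_z>0,\qquad
\frac1t\sum_{k\in I_t(z)}\big(c(X_k,U_k)+\beta\hat J(X_{k+1})\big)\to p_z\,AH\hat Q(z)=p_z\,\hat Q(z). \tag{5}
$$
Fix a sample path on which (5) holds. The rest of the argument is deterministic.

*The trajectory as a fixed point.* For a sequence of tables $f=(f_t)_{t\ge0}$, define
$$
(\Phi f)_t(z)=\frac{Q_0(z)+\sum_{k\in I_t(z)}\big(c(X_k,U_k)+\beta Mf_k(X_{k+1})\big)}{1+N_t(z)} .
$$
By (4), a visit to $z$ at time $t$ adds $c(X_t,U_t)+\beta MQ_t(X_{t+1})$ to the quantity $(1+N_t(z))\,Q_t(z)$. Hence $(Q_t)$ solves $f=\Phi f$. It is the only solution, because $(\Phi f)_t$ depends only on $f_0,\dots,f_{t-1}$.

*The invariant set.* Let $\mathcal S$ be the complete space of sequences of tables that converge to $\hat Q$. For any two sequences of tables $f$ and $h$,
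$$
|(\Phi f)_t(z)-(\Phi h)_t(z)|\le\frac{\beta}{1+N_t(z)}\sum_{k\in I_t(z)}\|f_k-h_k\|, \tag{6}
$$
so $\Phi$ is a $\beta$-contraction. Now let $f\in\mathcal S$, and let $h$ be the constant sequence $\hat Q$. By (5), $(\Phi h)_t\to\hat Q$. The right side of (6) tends to zero by Cesàro's lemma, since $\|f_k-\hat Q\|\to0$ and $N_t(z)\to\infty$. Hence $\Phi f\in\mathcal S$.

By Banach's theorem, $\Phi$ has a fixed point in $\mathcal S$. That fixed point is $(Q_t)$, so $Q_t\to\hat Q$. ∎
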